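# The Approximation Threshold of Constant-Depth Graph Neural Networks for Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

A message-passing neural network (MPNN) that is trained once and applied to inputs of every size typically has a fixed number of layers. We determine the best approximation ratio such a network can have for metric facility location. The threshold is exactly $3$ for arbitrary opening costs, and exactly $2$ when every point may be opened at unit cost. If connection costs are $z$-th powers of distances, the thresholds are $3^z$ and $2^z$. A randomized MPNN of constant width and depth $O(\varepsilon^{-2})$ comes within $\varepsilon$ of them. No MPNN of depth $o(\sqrt{\log n/\log\log n})$ improves on them by $\varepsilon$, whatever its width, precision, or training. When, in addition, every point is a client, $2^z$ remains a barrier for standard finite-precision MPNNs. Under the one-versus-two-cycle conjecture, both barriers extend to finite-precision transformers and all other massively parallel algorithms with $o(\log\log n)$ rounds.

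## 1 Introduction

Neural solvers for combinatorial optimization are attractive because one small network can serve instances of any size. It is much less clear whether such a network can match the worst-case guarantees of classical algorithms.

Qian, Morris, Jegelka, and Sohler (2026) studied this question for uniform facility location (UniFL). They built a constant-depth MPNN with ratio $O(\log n)$, whose width and weights depend on the number $n$ of points. They also showed that this ratio is optimal for deterministic networks followed by one round of independent sampling. To reach a constant ratio, they use a recursion with no constant bound on its number of calls. In their experiments, however, six-layer networks are often within about one percent of optimal. They ask for an extension to non-uniform opening costs and, more broadly, for a characterization of what MPNNs can approximate.

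In polynomial time, the optimal ratio for metric facility location is $1.463\ldots$ unless $\mathsf P=\mathsf{NP}$. We show that networks of constant depth have a different threshold, and we compute it.

**Contributions** Our results hold for every exponent $z\ge1$. The case $z=1$ is the classical problem, and $z=2$ is the $k$-means-type objective also considered by Qian et al.

1. We give a size-independent, constant-depth MPNN with ratio $3^z+\varepsilon$ for *arbitrary opening costs*. One extra sampling step gives $2^z+\varepsilon$ for unit costs (Theorem 1).
2. We prove that *both constants are optimal*, for all MPNNs of depth $o(\sqrt{\log n/\log\log n})$ and without complexity assumptions (Theorem 6).
3. We extend the lower bound $2^z$ to instances in which every point is a client, for standard finite-precision MPNNs with arbitrary random features (Theorem 8).
4. We show that global communication does not help, assuming the one-versus-two-cycle conjecture (Theorem 9).

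*Thus, a small size-independent network is optimal among all constant-depth MPNNs, and no training procedure can close its gap to polynomial-time algorithms.*

### 1.1 Related work

**Facility location** Jain and Vazirani (2001) and Mettu and Plaxton (2003) gave sequential $3$-approximations. The hardness threshold $1.463\ldots$ of Guha and Khuller (1999) has recently been attained (OpenAI, 2026; Hajiaghayi et al., 2026). Our hard instances turn set systems into metrics as Guha and Khuller do.

**Distributed and parallel algorithms** Blelloch and Tangwongsan (2010) reach $3+\varepsilon$ in polylogarithmic depth by raising the Jain–Vazirani duals geometrically. For uniform costs, constant-round $O(1)$-approximations are due to Gehweiler et al. (2014) and Czumaj et al. (2024). Our repair stage is a weighted version of the two opening rules of Czumaj et al. For non-uniform costs, a constant-round $O(1)$-approximation in the congested clique follows from Berns et al. (2012) and Cambus et al. (2023), using all-to-all routing. Cohen-Addad et al. (2025) start a parallel primal-dual method from the client values that we call $\rho_j$. To our knowledge, the optimal constant-round ratio was not known for message passing or for low-memory massively parallel computation.

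**Limits of MPNNs** Sato et al. (2019) and Loukas (2020) transfer results on local algorithms to MPNNs. Yau et al. (2024) show that polynomial-size MPNNs capture conditionally optimal algorithms for maximum constraint satisfaction. Our lower bound follows the strategy of Kuhn et al. (2016), which combines a hierarchy of degrees with lifts of high girth, and applies it to a new set system. Ghaffari et al. (2019) lift local lower bounds to component-stable parallel algorithms. We avoid that restriction by random relabeling, an idea that Azarmehr et al. (2024) used for metric spanning trees.

## 2 Background

We write $(u)_+=\max\{u,0\}$ and $d_{ij}=d(i,j)$. The exponent $z\ge1$ is fixed, and hidden constants may depend on it.

**Facility location** An instance $S=(\mathcal X,d,C,f)$ consists of an $n$-point metric space, a nonempty set $C\subseteq\mathcal X$ of *clients*, and opening costs $f_x\in(0,\infty]$. Points of finite cost are *sites*, and there is at least one. The goal is to minimize
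$$\mathrm{cost}(F)=f(F)+\sum_{j\in C}d(j,F)^z,\qquad f(F)=\sum_{i\in F}f_i .$$
The minimum is $\mathrm{Opt}_S$. An instance is *uniform* if $f\equiv1$. It is a *UniFL instance* if also $C=\mathcal X$.

**Graph representation** Let $\lambda_x=\min_i(f_i+d_{xi}^z)^{1/z}$. The graph $G_S$ joins $x$ and $y$ by an edge of weight $d_{xy}$ whenever $d_{xy}\le\max\{\lambda_x,\lambda_y\}$. For uniform instances, $\lambda\equiv1$, and this is the graph used by Qian et al. We write $N[x]$ for the closed neighborhood and $C_i=C\cap N[i]$. In an optimal solution, every client $j$ is adjacent to its nearest facility, since otherwise opening the site attaining $\lambda_j$ would lower the cost.

**MPNNs** An MPNN of depth $L$ computes, for $t=1,\dots,L$,
$$h_x^{(t)}=\mathsf{UPD}^{(t)}\Big(h_x^{(t-1)},\ \mathsf{AGG}^{(t)}\{\!\{(h_x^{(t-1)},h_y^{(t-1)},d_{xy}) : y\in N[x]\}\!\}\Big).$$
The initial state contains $f_x$, a flag for $x\in C$, private i.i.d. random features, and a shared random seed. The final state determines whether $x$ opens. Sampling from predicted probabilities, once or repeatedly, is a special case. The *width* is the dimension of the states. An algorithm has *ratio* $\alpha$ on a class of instances if $\mathbb E[\mathrm{cost}(F)]\le\alpha\,\mathrm{Opt}_S$ throughout the class.

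**Radii** We ignore sites with $C_i=\emptyset$. Following Mettu and Plaxton, the *radius* $r_i>0$ of a site is defined by
$$\sum_{j\in C_i}(r_i^z-d_{ij}^z)_+=f_i .$$
Its *ball* is the nonempty set $B_i=\{j\in C_i:d_{ij}<r_i\}$. For a client $j$, let
$$\rho_j=\min_{\text{sites }i\in N[j]}\max\{r_i,d_{ij}\},$$
and call a minimizer the *home* of $j$. Note that $\rho_j\le r_i$ for $j\in B_i$.

## 3 An optimal constant-depth MPNN for facility location

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is an MPNN of depth $O(\varepsilon^{-2})$ and width $O(1)$, depending only on $z$ and $\varepsilon$, that has ratio $3^z+\varepsilon$ on all instances. With one additional sampling step, it has ratio $2^z+\varepsilon$ on all uniform instances.*

The Jain–Vazirani algorithm has two sequential parts: it raises dual variables through all distance scales, and it then computes a maximal independent set. We cut the scales into blocks that run simultaneously, and we replace the independent set by a few rounds of slow random opening. The clients for which this fails account for a small part of the optimum, and we serve them afterward.

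Fix $\eta\le1/4$ with $1/\eta$ an integer, and let $T=\eta^{-2}$. All proofs are in Appendix A.

### 3.1 Computing budgets

Let the shared seed $\theta$ be uniform in $[0,1)$, and set $\tau_b=e^{(b+\theta)/\eta}$ for $b\in\mathbb Z$. A site $i$ belongs to *block* $b$ if $r_i\in[\tau_b,\tau_{b+1})$. A client $j$ belongs to it if $\rho_j\in[\tau_b,\tau_{b+1})$.

> **Stage 1: Budgets.** All clients start active. For $k=0,\dots,T$, each block $b$ sets its *clock* to $t=\tau_be^{k\eta}$ and does the following.
> 1. Every active client $j$ of the block sets its *budget* $a_j$ to $t$.
> 2. A site $i$ of the block becomes *tight*, and records $t_i=t$, the first time that $\sum_j(a_j^z-d_{ij}^z)_+\ge f_i$. The sum is over the clients of $C_i$ in block $b$.
> 3. An active client $j$ of the block stops if some site $i\in N[j]$ with $d_{ij}\le t$ is a tight site of block $b$ or lies in a lower block. It records one such site as its *witness*.

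A witness is *inner* if it lies in the client's block, and *outer* otherwise. From now on, $a_j$ is the final budget and $A=\sum_ja_j^z$.

**Lemma 2.** *Every client satisfies $\rho_j\le a_j\le4\rho_j$. A client of block $b$ has a witness if $3\rho_j\le\tau_{b+1}$. Moreover,*
$$\sum_j\rho_j^z\le\mathrm{Opt}_S,\qquad \mathbb E[A]\le e^{z\eta}(1+\eta)\,\mathrm{Opt}_S .$$

### 3.2 Opening facilities

The *star* of a tight site $i$ is the set $P_i$ of clients $j\in C_i$ in its block with $d_{ij}<a_j\le t_i$. Every client that contributes when $i$ becomes tight has stopped by the end of that step. Hence $\sum_{j\in P_i}(a_j^z-d_{ij}^z)\ge f_i$. Scaling these terms by a common factor gives *shares* with
$$0<\beta_{ij}\le a_j^z-d_{ij}^z,\qquad \sum_{j\in P_i}\beta_{ij}=f_i .$$
Let $A_i$ be the sum of $a_j^z$ over the clients with inner witness $i$.

> **Stage 2: OpenStars.** All clients start *free*. A tight site $i$ is *live* while the shares of the free clients in $P_i$ sum to at least $f_i/2$. Repeat $T$ times:
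> 1. Every live site opens independently with probability $p_i=\min\{1,\eta A_i/f_i\}$.
> 2. Every free client $j$ in the star of a newly opened site becomes *charged*. It records its distance $s_j<a_j$ to the nearest such site.

Let $F_1$ be the set of sites opened in this stage.

**Lemma 3.** *Conditioned on Stage 1,*
$$\mathbb E[f(F_1)]\le 2\,\mathbb E\sum_{j\text{ charged}}(a_j^z-s_j^z)+2\eta A,\qquad \mathbb E\sum_{i\text{ live at the end}}A_i\le3\eta A .$$

In a uniform instance, a charged client can spend the rest of its budget on opening itself, in the spirit of Meyerson (2001).

> **Stage 3: OpenClients** (uniform instances only). Every charged client $j$ opens itself independently with probability $1-e^{-\mu_j}$, where $\mu_j=(2^z-2)a_j^z+s_j^z$.

Let $F_2$ be the set opened here, with $F_2=\emptyset$ if the stage is skipped.

**Lemma 4.** *Condition on Stages 1 and 2, and let $j$ have an inner witness that is no longer live. Then $d(j,F_1)\le3a_j$. If Stage 3 is run, then $\mathbb E[d(j,F_1\cup F_2)^z]\le(2a_j)^z$.*

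### 3.3 Serving the remaining clients

Set $c=\max\{26,\ 4(\sum_{h\ge1}h^z2^{2-h})^{1/z}\}$. A client $j$ of block $b$ is *safe* if it has an inner witness that is no longer live, or if it has an outer witness and $\rho_j\ge c\tau_b$. Let $U$ be the set of all other clients. Write $\bar r_i$ and $\bar\rho_j$ for $r_i$ and $\rho_j$ rounded up to powers of two.

> **Stage 4: Repair.** A site $i$ is *needy* if every $j\in B_i$ lies in $U$ and has $\bar\rho_j=\bar r_i$.
> 1. Every client $j$ in the ball of a needy site selects the cheapest such site, $\sigma(j)$. It draws an exponential variable $Z_j$ of rate $\bar\rho_j^{\,z}/f_{\sigma(j)}$.
> 2. It opens $\sigma(j)$ if $Z_j\le1$, or if $Z_j$ is the smallest variable in $B_{\sigma(j)}$.

Let $F_3$ be the set opened here. The output is $F=F_1\cup F_2\cup F_3$.

**Lemma 5.** *Conditioned on Stages 1 and 2, $\mathbb E[f(F_3)]\le2^{z+1}\sum_{j\in U}\rho_j^z$, and every site $i$ satisfies $\mathbb E[d(i,F_1\cup F_3)^z]\le(cr_i)^z$.*

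### 3.4 Realization as an MPNN

The first layer uses the radius as its aggregator, since $r_i$ is a symmetric function of the distances to adjacent clients. Every other step takes $O(1)$ sums or minima over $N[x]$ of an explicit function of two states and an edge weight. Random labels break ties, and a client refers to a site by storing its label.

In Stage 2, a site only needs the index of its first successful coin, so $O(1)$ random features suffice. The network therefore has $O(T)$ layers and $O(1)$ width, and none of its functions involves $n$.

## 4 Matching lower bounds

### 4.1 Arbitrary MPNNs

In the next theorem, the width and precision are unrestricted, and the layers are arbitrary measurable functions that may depend on $n$.

**Theorem 6.** *For every $\varepsilon\in(0,1)$, there is $\delta>0$ such that the following holds for all large $n$. No MPNN of depth at most $\delta\sqrt{\log n/\log\log n}$ has ratio $3^z-\varepsilon$ on all $n$-point instances, or ratio $2^z-\varepsilon$ on all uniform $n$-point instances.*

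The proof hides the good facilities among many useless ones with identical local views. Together with Theorem 1, it gives our main result.

**Corollary 7.** *The infimum of the ratios of constant-depth MPNNs is $3^z$ on all instances and $2^z$ on uniform instances.*

### 4.2 Instances in which every point is a client

The instances behind Theorem 6 contain points that are not clients. To treat UniFL itself, we restrict the messages. Call an MPNN *standard* if each layer aggregates messages $\psi^{(t)}(h_y,d_{xy})$ by a coordinatewise exact sum, minimum, or maximum, and each message consists of fixed-point numbers with at most $\sqrt n$ bits in total. The functions $\psi^{(t)}$ and $\mathsf{UPD}^{(t)}$ and the random features remain arbitrary.

**Theorem 8.** *For every $\varepsilon\in(0,1)$, there are $\delta>0$ and infinitely many $n$ such that no standard MPNN of depth at most $\delta\sqrt{\log n/\log\log n}$ has ratio $2^z-\varepsilon$ on all $n$-point UniFL instances.*

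### 4.3 Beyond message passing

An *MPC algorithm* uses polynomially many machines, each with $n^{\gamma}$ words of memory for a constant $\gamma<1$. In each round, the machines compute and then exchange messages that fit in their memory. The *one-versus-two-cycle conjecture* states that a randomized MPC algorithm needs $\Omega(\log n)$ rounds to distinguish one $n$-cycle from two $(n/2)$-cycles (see Ghaffari et al., 2019).

**Theorem 9.** *Assume this conjecture, and let $\varepsilon\in(0,1)$. No MPC algorithm with $o(\log\log n)$ rounds has ratio $3^z-\varepsilon$ on all instances, or ratio $2^z-\varepsilon$ on all UniFL instances, even if it is given the full distance matrix.*

This covers every architecture whose layers can each be evaluated in $O(1)$ MPC rounds. With states and messages of $n^{o(1)}$ bits, examples are sum-aggregation MPNNs with pairwise messages on the complete graph, and transformers (Sanford et al., 2024).

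## 5 Limitations and future directions

Our network uses real arithmetic, comparisons, logarithms, and the radius aggregator. We do not claim that a fixed ReLU network represents it or that gradient descent finds it. For UniFL, our lower bounds require either standard messages or the conjecture.

The hard instances are general metrics, so they are consistent with the near-optimal results that Qian et al. observe on low-dimensional data. It remains open at which depth the barriers first fall, and what the threshold is in high-dimensional Euclidean space.

## 6 Conclusion

Constant-depth MPNNs for metric facility location have approximation threshold $3$, or $2$ with unit opening costs. One size-independent network comes within any prescribed $\varepsilon$ of each value. *A better worst-case guarantee requires depth that grows with the instance.*

## References

- Azarmehr, Behnezhad, Jayaram, Łącki, Mirrokni, Zhong (2024). Massively parallel minimum spanning tree in general metric spaces. arXiv:2408.06455.
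- Berns, Hegeman, Pemmaraju (2012). Super-fast distributed algorithms for metric facility location. ICALP.
- Blelloch, Tangwongsan (2010). Parallel approximation algorithms for facility-location problems. SPAA.
- Cambus, Kuhn, Pai, Uitto (2023). Time and space optimal massively parallel algorithm for the 2-ruling set problem. DISC.
- Cohen-Addad, Kuhn, Parsaeian (2025). An efficient massively parallel constant-factor approximation algorithm for the k-means problem. arXiv:2507.14089.
- Czumaj, Gao, Jiang, Krauthgamer, Veselý (2024). Fully-scalable MPC algorithms for clustering in high dimension. ICALP.
- Erdős, Sachs (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle.
- Gehweiler, Lammersen, Sohler (2014). A distributed O(1)-approximation algorithm for the uniform facility location problem. Algorithmica.
- Ghaffari, Kuhn, Uitto (2019). Conditional hardness results for massively parallel computation from distributed lower bounds. FOCS.
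- Guha, Khuller (1999). Greedy strikes back: improved facility location algorithms. J. Algorithms.
- Hajiaghayi, Mahdian, Mirrokni (2026). Metric facility location at the approximation threshold. arXiv:2611.35229.
- Jain, Vazirani (2001). Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM.
- Kuhn, Moscibroda, Wattenhofer (2016). Local computation: lower and upper bounds. J. ACM.
- Loukas (2020). What graph neural networks cannot learn: depth vs width. ICLR.
- Mettu, Plaxton (2003). The online median problem. SIAM J. Comput.
- Meyerson (2001). Online facility location. FOCS.
- OpenAI (2026). The approximation threshold for metric k-median. Preprint.
- Qian, Morris, Jegelka, Sohler (2026). Learning to approximate uniform facility location via graph neural networks. arXiv:2602.13155.
- Sanford, Hsu, Telgarsky (2024). Transformers, parallel computation, and logarithmic depth. ICML.
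- Sato, Yamada, Kashima (2019). Approximation ratios of graph neural networks for combinatorial problems. NeurIPS.
- Yau, Karalias, Lu, Xu, Jegelka (2024). Are graph neural networks optimal approximation algorithms? NeurIPS.

## A Missing proofs

### A.1 Analysis of the budgets

**Proof of Lemma 2.** Let $j$ be a client of block $b$. If it stops at clock $t$ with witness $i$, then $d_{ij}\le t$ and $r_i\le t$, so $a_j\ge\rho_j$. If it never stops, then $a_j=\tau_{b+1}>\rho_j$.

*Upper bound on $a_j$.* We show that if $j$ is active at a clock $t\ge3\rho_j$, then it stops in that step. Call a site *ready* if it lies in a lower block or is, by this step, a tight site of block $b$.

Let $i$ be the home of $j$. If $i$ is ready, then $j$ stops. Otherwise, $i$ lies in block $b$ and is not tight, although $t\ge r_i$. No client of $B_i$ lies in a higher block. Hence some $y\in B_i$ lies in a lower block or has stopped with $a_y<r_i$. The home of $y$ in the first case, or its witness in the second, is a ready site $i'$ within distance $r_i$ of $y$. Thus $d_{ji'}\le3\rho_j\le t$.

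If $i'\in N[j]$, then $j$ stops. Otherwise, $\lambda_j<t$. The site attaining $\lambda_j$ is adjacent to $j$ and within distance $t$, and its radius is at most $\lambda_j<\tau_{b+1}$. Either it lies in a lower block, or $j$ alone makes it tight. Again $j$ stops.

Consequently, if $3\rho_j\le\tau_{b+1}$, then $j$ has a witness and $a_j\le3e^\eta\rho_j\le4\rho_j$. Otherwise, $a_j\le\tau_{b+1}<3\rho_j$.

*The two sums.* Let $F^*$ be optimal. Every client is adjacent to its nearest facility in $F^*$, so any numbers $v_j\ge0$ satisfy
$$\sum_jv_j^z\le\sum_jd(j,F^*)^z+\sum_{i\in F^*}\sum_{j\in C_i}(v_j^z-d_{ij}^z)_+ .\tag{1}$$
For $v=\rho$, each inner sum is at most $f_i$, because $\rho_j\le\max\{r_i,d_{ij}\}$. This gives $\sum_j\rho_j^z\le\mathrm{Opt}_S$.

Now take $v_j=e^{-\eta}a_j$. Almost surely no $\rho_j$ equals any $\tau_b$, so no client stops in step $0$. Thus $v_j$ is a clock value at which $j$ did not stop. Fix a site $i$ of block $b$, and split its inner sum according to the client's block.

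- A client $j$ of a higher block has $v_j<d_{ij}$, since otherwise $i$ would have stopped it. It contributes nothing.
- Among the contributing clients of block $b$, if any, let $j$ have the largest budget. At clock $v_j>d_{ij}$ it did not stop, so $i$ was not tight. At that step, every contributing client $y$ of the block had budget $\min\{a_y,v_j\}\ge v_y$. These clients therefore contribute less than $f_i$.
- A client $j$ of a lower block has $v_j\le\tau_b\le r_i$, so $(v_j^z-d_{ij}^z)_+\le(\tau_b/r_i)(r_i^z-d_{ij}^z)_+$. These clients contribute at most $(\tau_b/r_i)f_i$.

Finally, $\eta\ln(r_i/\tau_b)$ is uniform in $[0,1)$, so $\mathbb E[\tau_b/r_i]\le\eta$. By (1), $e^{-z\eta}\,\mathbb E[A]\le(1+\eta)\mathrm{Opt}_S$. ∎

### A.2 Analysis of the opening stages

**Proof of Lemma 3.** Let $Y_{i,t}$ be the sum of $\beta_{ij}$ over those $j\in P_i$ that are free before round $t$ and lie in the star of a site other than $i$ that opens in round $t$. Such clients become charged in that round, so $\sum_tY_{i,t}\le f_i$.

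Suppose that $i$ opens in round $t$, and call its other free clients *exclusive*. Since $i$ was live,
$$f_i\le2Y_{i,t}+2\sum_{j\text{ exclusive}}\beta_{ij}.$$
A client is exclusive at most once, and then $\beta_{ij}\le a_j^z-s_j^z$. Given the earlier rounds, $Y_{i,t}$ is independent of the coin of $i$. Therefore
$$\mathbb E\sum_t\mathbf 1[i\text{ opens in round }t]\,Y_{i,t}\le p_if_i\le\eta A_i .$$
Summing over $i$ proves the first claim. In particular, $\mathbb E[f(F_1)]\le3A$.

A site that is live at the end was live in every round and has $p_i<1$. Hence
$$3A\ge\mathbb E[f(F_1)]\ge T\eta\sum_iA_i\Pr[i\text{ is live at the end}].$$
Since $T\eta=1/\eta$, the second claim follows. ∎

**Proof of Lemma 4.** Let $i$ be the witness, let $a=a_j$, and let $P'$ be the set of charged clients in $P_i$. Their shares sum to more than $f_i/2$, so $P'\neq\emptyset$. For $y\in P'$, both $d_{iy}$ and $s_y$ are less than $a_y\le t_i\le a$. Thus
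$$d_{jy}\le a+d_{iy},\qquad d(j,F_1)\le a+d_{iy}+s_y\le3a .$$

Now let $f\equiv1$, and set
$$g_y=(2a)^z-(a+d_{iy})^z>0,\qquad \xi=\min_{y\in P'}(a+d_{iy}+s_y)^z-(2a)^z .$$
The connection cost of $j$ is always at most $(2a)^z+\xi$, and it is at most $(2a)^z-g_y$ if $y$ opens. We may assume $\xi>0$. Convexity gives
$$g_y\ge2^{z-1}(a^z-d_{iy}^z),$$
$$g_y+\xi\le(2a+s_y)^z-(2a)^z\le2^{z-1}\big((2^z-2)a^z+s_y^z\big).$$
Also, $\beta_{iy}\le a_y^z-d_{iy}^z\le(a_y/a)^z(a^z-d_{iy}^z)$. Together, these imply
$$\nu_y:=\beta_{iy}(g_y+\xi)/g_y\le\mu_y .$$
We can therefore couple Stage 3 with independent exponential variables of rates $\nu_y$, so that $y$ opens whenever its variable is at most $1$.

Let $\beta=\sum_{y\in P'}\beta_{iy}>1/2$ and $u=\xi\sum_{y\in P'}\beta_{iy}/g_y$. The total rate is $\Lambda=\beta+u$. The smallest variable belongs to $y$ with probability $\nu_y/\Lambda$, independently of its value. By Cauchy–Schwarz,
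$$\sum_y\nu_yg_y=\sum_y\beta_{iy}g_y+\xi\beta\ge\frac{\xi\beta^2}{u}+\xi\beta=\frac{\xi\beta\Lambda}{u}.$$
It follows that
$$\mathbb E[d(j,F_1\cup F_2)^z]-(2a)^z\le\xi e^{-\Lambda}-(1-e^{-\Lambda})\frac{\xi\beta}u=\frac{\xi e^{-\Lambda}}u\big(u-\beta(e^\Lambda-1)\big).$$
This is nonpositive, because $e^\Lambda\ge2\Lambda\ge1+2u$ and $\beta\ge1/2$. ∎

### A.3 Analysis of the repair stage

**Proof of Lemma 5.** If $i$ is needy and $j\in B_i$, then $f_{\sigma(j)}\le f_i\le|B_i|\,\bar r_i^{\,z}$. So the rates in every needy ball sum to at least $1$. Each of the two conditions under which $j$ opens $\sigma(j)$ therefore has probability at most the rate of $Z_j$. This gives $\mathbb E[f(F_3)]\le2\sum_{j\in U}\bar\rho_j^{\,z}$, which proves the first claim.

Write $\|Y\|=(\mathbb E\,Y^z)^{1/z}$. For the second claim, it suffices to show $\|d(i,F_1\cup F_3)\|\le c\bar r_i/2$. We use induction on $\bar r_i$.

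*Needy sites.* Let $i_0=i$. For $h\ge1$, let $j_h$ have the smallest variable in $B_{i_{h-1}}$, and let $i_h=\sigma(j_h)$. All these sites are needy and have the same rounded radius. Consecutive balls share a client, so $d(i_{h-1},i_h)\le2\bar r_i$ and $Z_{j_{h+1}}\le Z_{j_h}$. Let $H$ be the first $h$ for which $j_h$ opens its site. Then $d(i,F_3)\le2H\bar r_i$.

Let $V_h=Z_{j_h}$ if $j_1,\dots,j_h$ are distinct, and $V_h=0$ otherwise. We have $\mathbb E V_1\le1$. Condition on $j_1,\dots,j_h$ and their variables. This constrains only the variables in $B_{i_0}\cup\dots\cup B_{i_{h-1}}$, all of which are at least $Z_{j_h}$. The minimum $Z'$ of the remaining variables in $B_{i_h}$ is exponential, or infinite if there are none. We have $j_{h+1}\ne j_h$ only if $Z'<Z_{j_h}$.

The exponential density is decreasing, so $\mathbb E[Z'\,\mathbf 1[Z'<v]]\le v/2$ for every $v>0$. Hence $\mathbb EV_{h+1}\le\mathbb EV_h/2$. The event $H>h$ implies $V_h>1$, so $\Pr[H>h]\le2^{1-h}$. By the definition of $c$, we get $\|H\|\le c/4$, as required.

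*Other sites.* Some $j\in B_i$ is safe or has $\bar\rho_j<\bar r_i$. Note that $a_j\le4\bar r_i$.

- If $j$ is safe with an inner witness, then Lemma 4 gives $d(i,F_1)\le13\bar r_i\le c\bar r_i/2$.
- If $j$ is safe with an outer witness, let $i'$ be that witness. Then $r_{i'}\le\rho_j/c$.
- If $\bar\rho_j<\bar r_i$, let $i'$ be the home of $j$.

In the last two cases, $\bar r_{i'}\le\bar r_i/2$ and $d_{ii'}\le5\bar r_i$. Induction and Minkowski's inequality give the bound $(5+c/4)\bar r_i\le c\bar r_i/2$. ∎

### A.4 Approximation ratio of the MPNN

**Proof of Theorem 1.** Let $\kappa=2$ if Stage 3 is run, and $\kappa=3$ otherwise.

By Lemma 2, a client $j\in U$ of block $b$ has a live inner witness, or satisfies $\rho_j<c\tau_b$ or $3\rho_j>\tau_{b+1}$. The last two events have total probability at most $\eta\ln(3c)$. Lemmas 2 and 3 give
$$\mathbb E\sum_{j\in U}\rho_j^z\le\eta\ln(3c)\,\mathrm{Opt}_S+3\eta\,\mathbb E[A]=O(\eta)\,\mathrm{Opt}_S .$$

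We now account for each client.

- A charged client pays $2(a_j^z-s_j^z)$ in Lemma 3, at most $s_j^z$ for its connection, and at most $\mu_j$ in expectation in Stage 3. These terms sum to $(2a_j)^z$.
- A free safe client with an inner witness has expected connection cost at most $(\kappa a_j)^z$, by Lemma 4.
- A free safe client with an outer witness $i$ has $\|d(j,F)\|\le a_j+cr_i\le a_j+\rho_j\le2a_j$, by Lemma 5.
- A client of $U$ has $\|d(j,F)\|\le(1+c)\rho_j$, by Lemma 5 applied to its home.

Adding the remaining opening costs from Lemmas 3 and 5, we obtain
$$\mathbb E[\mathrm{cost}(F)]\le(\kappa^z+2\eta)\,\mathbb E[A]+\big((1+c)^z+2^{z+1}\big)\,\mathbb E\sum_{j\in U}\rho_j^z\le(\kappa^z+O(\eta))\,\mathrm{Opt}_S .$$
Choose $\eta=\Theta(\varepsilon)$ and implement the stages as in Section 3.4. ∎

### A.5 The hard instances

We view a bipartite graph as a set system: one side consists of *sets*, the other of *elements*, and adjacency means membership.

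**Lemma 10.** *For all integers $K\ge1$ and $D\ge2$, there is a bipartite graph $\Gamma$ with at most $(KD)^{O(K^2)}$ vertices that has $M\ge K$ ordinary elements, $M/D$ planted sets, and $DM$ decoy sets, such that:*

1. *The planted sets partition the ordinary elements. Every other set contains at most one ordinary element.*
2. *There are at most $(1+1/D)M$ elements, and at most $2M/D$ sets suffice to cover them.*
3. *The radius-$K$ neighborhoods of all planted sets and decoys are isomorphic rooted trees.*

**Proof.** *The base graph.* Take a class $E_0$ of $M_0=(K+1)D^2$ ordinary elements, and classes $E_1,\dots,E_{K+1}$ of $D-1$ elements each. Elements of $E_t$ have *type* $t$. The sets of level $0$ partition $E_0$ into parts of size $D$, and these are the planted sets.

For $1\le\ell\le K+1$, every element $x$ of type at most $\max\{0,\ell-2\}$ *owns* $q_\ell$ sets of level $\ell$, each equal to $\{x\}\cup E_\ell$. Let $m_\ell$ be the number of sets of level $\ell\ge1$, and define
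$$m_0=D+1,\qquad q_1=D,\qquad q_{\ell+1}=m_\ell-m_{\ell-1}.$$
The decoys are the sets of level $1$.

Each positive level has between $M_0$ and $2M_0$ owners. By induction, $2m_{\ell-1}\le m_\ell\le2M_0m_{\ell-1}$. So all $q_\ell$ are positive, and the graph has $(KD)^{O(K)}$ vertices. Properties 1 and 2 hold with $M=M_0$. For the cover, take the planted sets and one set of each positive level.

An element of type $t\le K$ lies in exactly $m_t$ sets of level at most $t+1$. By telescoping, for $1\le k\le K+1$,
$$\text{every element of type less than }k\text{ lies in exactly }m_{k-1}\text{ sets of level at most }k.\tag{2}$$

Call two elements *$k$-equivalent* if their types are equal or are both at most $k$. Call two sets $k$-equivalent if their levels are both at most $k$, or if they have the same level and $k$-equivalent owners. These relations become coarser as $k$ grows. We claim that, for $1\le k\le K+1$,
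$$(k-1)\text{-equivalent vertices have equally many neighbors in each }k\text{-class}.\tag{3}$$
This is immediate for sets and for elements of equal type. An element of type less than $k$ lies in $m_{k-1}$ sets of level at most $k$, by (2). It also lies in exactly $q_\ell$ sets of each level $\ell>k$, all of which it owns. These counts do not depend on its type, which proves (3).

*Removing short cycles.* Let $\Delta$ be the maximum degree. By Erdős and Sachs (1963), there is a $\Delta$-regular graph with girth greater than $2K+1$ and $\Delta^{O(K)}$ vertices. Let $\Omega$ be its bipartite double cover. By König's theorem, we can properly edge-color both $\Omega$ and the base graph with $\Delta$ colors.

The vertices of $\Gamma$ are the pairs $(u,x)$ of a base vertex and a vertex of $\Omega$. Join $(u,x)$ and $(v,y)$ if $uv$ and $xy$ are edges of the same color. Then $(u,x)$ has exactly one neighbor over each neighbor of $u$, and it inherits the role and the classes of $u$. Thus (3) and Properties 1 and 2 carry over, with $M=M_0|V(\Omega)|$. A cycle of $\Gamma$ projects to a closed non-backtracking walk in $\Omega$, so radius-$K$ neighborhoods in $\Gamma$ are trees.

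*The isomorphism.* Planted sets and decoys are $1$-equivalent. Starting from two such roots, we match vertices at depth $t$ to $(t+1)$-equivalent vertices. For $t<K$, a matched pair has equally many neighbors in each $(t+2)$-class, by (3). Their parents, if any, lie in the same class, so their children can be matched. This proves Property 3. ∎

Fix $D=\lceil8\cdot9^z/\varepsilon\rceil$. Let $m\Gamma$ be the disjoint union of $m$ copies of $\Gamma$. We build three instances from it.

- **$S_3$, with $\kappa=3$.** The points are the vertices, and the clients are the elements. The distance is the hop distance, truncated at $5$ and divided by $\kappa$. Sets cost $1$ and elements cost $\infty$.
- **$S_2$, with $\kappa=2$.** The definition is the same, except that all points cost $1$.
- **$S_2'$, with $\kappa=2$.** Let $Q=D|V(\Gamma)|$. Replace each element by $W=\lceil Q^z\rceil$ twins. A set is at distance $1/(2Q)$ from the twins of its elements, and all other distances between distinct points are $1/Q$. Every point is a client and costs $1$, so this is a UniFL instance.

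Let $\phi_{\rm pl}(F)$ and $\phi_{\rm de}(F)$ be the fractions of planted sets and of decoys that lie in $F$.

**Lemma 11.** *If a random solution to one of these instances $S$ has expected cost at most $(\kappa^z-\varepsilon)\mathrm{Opt}_S$, then $\mathbb E[\phi_{\rm pl}-\phi_{\rm de}]\ge2/D$.*

**Proof.** Write $M'=mM$, and open the cover from Lemma 10. In $S_2$ and $S_3$, each element pays $\kappa^{-z}$. In $S_2'$, the twins of an element together pay at most $2^{-z}(1+1/D)$, and all sets together pay at most $m/D$ as clients. In each case,
$$\mathrm{Opt}_S\le(\kappa^{-z}+5/D)M'.$$
By the choice of $D$, the expected cost of the solution is at most $(1-3/D)M'$.

Consider an ordinary element whose planted set is closed. If the element, one of its twins, or a set containing it is open, assign that opening cost of $1$ to the element. No other ordinary element receives the same cost. Otherwise, its connection cost, summed over its twins in $S_2'$, is at least $1$. Hence $\mathrm{cost}(F)\ge(1-\phi_{\rm pl})M'$, which gives $\mathbb E\phi_{\rm pl}\ge3/D$.

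Also, $\mathrm{cost}(F)\ge DM'\phi_{\rm de}$, which gives $\mathbb E\phi_{\rm de}\le1/D$. ∎

### A.6 Lower bounds for MPNNs

**Proof of Theorem 6.** Given depth $L\ge1$, take $S_2$ or $S_3$ with $K=4L$ and $m=1$. For small $\delta$, this instance has at most $n$ points. Pad it to $n$ points with non-clients of cost $1$ at distance $5/\kappa$ from all others. These points are isolated in $G_S$ and do not affect Lemma 11.

The value $\lambda_x\le1+1/\kappa$ depends only on whether $x$ is a set or an element. Every edge of $G_S$ therefore spans at most four hops of $\Gamma$. So the distribution of a set's final state is determined by its radius-$K$ neighborhood in $\Gamma$. By Lemma 10, planted sets and decoys open with equal probability. Lemma 11 now excludes ratio $\kappa^z-\varepsilon$. ∎

**Proof of Theorem 8.** For large $K$, let $n_0=e^{O(K^2\log K)}$ be the number of points that one copy of $\Gamma$ contributes to $S_2'$. Take $m=n_0^9$ copies, so that $m=n^{0.9}$. For small $\delta$, the depth satisfies $L\le K$. The graph $G_S$ is complete. Call two points *near* if their distance is $1/(2Q)$.

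For each layer $t$ and each coordinate, consider the aggregate of $\psi^{(t)}(h_y,1/Q)$ over all points $y$. The list of these aggregates, the *summary*, has at most $n^{0.6}$ bits.

For each possible summary $\omega$, define a simulation of the network that communicates only between near points.

- For a sum coordinate, $x$ takes the entry of $\omega$ and replaces the terms of $x$ and its near points by their actual messages.
- For a minimum or maximum coordinate, $x$ combines the entry of $\omega$ with the actual messages of $x$ and its near points.

Suppose that $\omega$ is the true summary. For each minimum or maximum entry, mark one copy of $\Gamma$ in which it is attained. At most $L\sqrt n$ copies are marked. By induction over the layers, the simulation agrees with the network on every unmarked copy.

Now fix any $\omega$ and the shared seed. The simulations on different copies are independent. Replacing elements by twins preserves the isomorphisms in Lemma 10, so on each copy $\phi_{\rm pl}-\phi_{\rm de}\in[-1,1]$ has mean zero. By Hoeffding's inequality, its average over the copies exceeds $1/D$ with probability at most $e^{-m/(2D^2)}$.

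A union bound over the at most $2^{n^{0.6}}$ summaries shows that the actual network satisfies
$$\mathbb E[\phi_{\rm pl}-\phi_{\rm de}]\le1/D+2L\sqrt n/m+o(1)<2/D .$$
Lemma 11 completes the proof. ∎

### A.7 Lower bound for massively parallel algorithms

**Proof of Theorem 9.** Suppose that such an algorithm exists. For large $m$, let $K=\lceil(\log m)^{1/3}\rceil$. Then $\Gamma$ has $m^{o(1)}$ vertices and fits on one machine. The relevant instance, $S_3$ or $S_2'$, has $n=m^{1+o(1)}$ points, so memory $n^\gamma$ is at most $m^{\gamma'}$ for some $\gamma'<1$. With polynomially many machines, $O(1)$ rounds suffice to build its distance matrix from the graph and to relabel its points at random.

*Distinguishing two sets.* Run the algorithm on a uniformly relabeled instance. The probability $\pi(v)$ that a given copy of a set $v\in V(\Gamma)$ opens depends only on $v$. By Lemma 11, some planted set and some decoy have probabilities that differ by at least $2/D$.

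We estimate all $\pi(v)$ from $O(\log m)$ parallel runs. With high probability, this yields a planted set $v_0$, a decoy $v_1$, and a threshold that separates $\pi(v_0)$ from $\pi(v_1)$ with margin $\Omega(1/D)$. In any graph isomorphic to $m\Gamma$, we can then tell copies of $v_0$ from copies of $v_1$ by $O(\log m)$ parallel runs, with polynomially small error.

*Composing permutations.* Let $g_1,\dots,g_K$ be permutations of $[m]$, let $g=g_K\circ\dots\circ g_1$, and let $\chi\colon[m]\to\{0,1\}$. Let $\mathcal T$ be the common radius-$K$ tree, with root $o$. In the $x$-th copy of $\Gamma$, identify the neighborhood of $v_{\chi(x)}$ with $\mathcal T$, and write $(y,x)$ for the vertex corresponding to $y\in\mathcal T$.

For each tree edge from a vertex $y$ at depth $t-1$ to a child $y'$, replace the edges $\{(y,x),(y',x)\}$ by $\{(y,x),(y',g_t(x))\}$. This takes $O(1)$ rounds. Renaming each $(y,x)$ at depth $t<K$ as $(y,\,g_K\circ\dots\circ g_{t+1}(x))$ restores the original edges. So the new graph is isomorphic to $m\Gamma$, and in it $(o,x)$ is a copy of $v_{\chi(g(x))}$.

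We can thus determine $\chi(g(x))$ for all $x$. Letting $\chi$ range in parallel over the bits of its argument, we compute $g$ in $o(\log\log m)$ rounds.

*Distinguishing cycles.* Consider a graph that is one cycle of length $\ell$ or two cycles of length $\ell/2$. Let $s$ be the permutation of its $m=2\ell$ directed edges that moves each one step forward. Then $s^{\ell/2}$ is the identity exactly when there are two cycles.

Horner's rule in base $\lfloor K/2\rfloor$ computes $s^{\ell/2}$ with $O(\log m/\log K)$ compositions of at most $K$ permutations each. Since $\log K=\Theta(\log\log m)$, this takes $o(\log m)$ rounds in total, contradicting the conjecture. ∎
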